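# A randomized infeasible interior-point method for monotone symmetric cone linear complementarity problems with one Lanczos run per iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kheirfam and Mahdavi-Amiri (Bull. Iranian Math. Soc., 42 (2016), no. 7, 55–66) solve a monotone linear complementarity problem over a symmetric cone of rank $r$ with $O(r\log(1/\epsilon))$ Nesterov–Todd systems, provided that it has a solution within known bounds. Under the same hypothesis, we give a method that factorizes $O(\log(n/\epsilon))$ such systems, where $n$ is the dimension, and spends $O(n^2\log^4 n)$ further expected operations on each. A run of the Lanczos process can serve as the factorization. If the matrix has $O(n)$ nonzero entries, an iteration therefore costs $O(n^2\log^4n)$ expected operations on products of half-lines and Lorentz cones, and $O(n^{2.126})$ on every symmetric cone. Both bounds are below current matrix multiplication time. We count operations in exact real arithmetic and charge spectral decompositions their customary cost. The output is always correct, and the running time is random.

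**Keywords:** Linear complementarity problem, infeasible interior-point method, symmetric cones, Lanczos process, arithmetic complexity.

**MSC(2010):** Primary: 90C33; Secondary: 90C51.

## 1. Introduction

Let $\mathcal J$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Let $q\in\mathcal J$, and let $M$ be a linear map, not necessarily symmetric, with $\langle x,Mx\rangle\ge0$ for all $x$. The monotone symmetric cone linear complementarity problem (SCLCP) asks for

$$
(x,s)\in\mathcal K\times\mathcal K,\qquad s=Mx+q,\qquad x\circ s=0. \tag{1.1}
$$

A pair in $\mathcal K\times\mathcal K$ is an *$\epsilon$-solution* if $\|s-Mx-q\|_F\le\epsilon$ and $\langle x,s\rangle\le\epsilon$. We assume throughout that (1.1) has a solution with

$$
\|x^*\|_\infty\le\rho_p,\qquad \|s^*\|_\infty\le\rho_d, \tag{1.2}
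$$

where $\rho_p,\rho_d>0$ are known and $\|\cdot\|_\infty$ is the largest absolute eigenvalue. Put $x^0=\rho_pe$, $s^0=\rho_de$, $r_q^0=s^0-Mx^0-q$ and

$$
\chi=\max\Big\{1,\frac{\langle x^0,s^0\rangle}{\epsilon},\frac{\|r_q^0\|_F}{\epsilon}\Big\},\qquad
\Lambda=\ln(4n\chi),\qquad \ell=\lceil\ln(4n)\rceil\ge2 .
$$

Interior-point methods (IPMs) for SCLCP go back to Faybusovich [7]. Extending a method of Roos [20], Kheirfam and Mahdavi-Amiri [13, Theorem 3.7] reach an $\epsilon$-solution from an infeasible start in $46r\log\chi$ full Nesterov–Todd (NT) steps. Yoshise's homogeneous algorithms [24] replace the factor $r$ by $O(\sqrt r)$. Every step of these methods needs a new linear system.

Later work lowered the total cost. Let $\omega$ denote an exponent of matrix multiplication; a recent preprint [16] gives the bound $9/4$. Cohen, Lee and Song [4] solved linear optimization (LO) in current matrix multiplication time. Jiang, Kyng and Zöcklein [11] obtained $n^{\omega+o(1)}$ expected operations per digit for LO, whatever the value of $\omega$, with logarithmically many inversions. For semidefinite optimization with $\Theta(n)$ constraints, where $n$ is the dimension of the matrix space, the bounds of [10, 22] are $n^{9/4+o(1)}$ up to logarithmic factors. Sparsity is known to beat matrix multiplication for linear systems [12, 18] and for $p$-norm regression [8]. Conjugate gradients inside a short-step IPM, however, take about $\sqrt r\,n^2$ operations per digit even for sparse $M$.

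We remove this factor $\sqrt r$, up to logarithms, for every monotone SCLCP satisfying (1.2). Our randomized method has $O(\Lambda)$ iterations. Each uses one factorization of an NT system and $O(n^2\ell^4)$ further expected operations, and the Lanczos vectors of the system suffice as a factorization. If a product with $M$ or $M^T$ costs $\mathcal T\ge n$ operations, Theorem 3.7 gives the following expected totals in exact arithmetic.

| Cone | Access to $M$ | Operations |
|---|---|---|
| product of half-lines, Lorentz cones and matrix cones of bounded order | products | $O\big((n\mathcal T+n^2\ell^4)\Lambda\big)$ |
| any symmetric cone | products | $O\big((n\mathcal T+n^{2.126})\Lambda\big)$ |
| any symmetric cone | dense matrix | $O(n^\omega\Lambda/\ell)$, for fixed admissible $\omega>2$ |

We know of no published bound below matrix multiplication time for general sparse SCLCP.

The closest work is [11]. From it we take the plan of freezing one factorization, parametrizing centered pairs by $x-s$, and applying randomized mirror descent under an $\ell_1$ bound. That method updates single coordinates, which relies on the fixed Jordan frame of the orthant. We sample directions of small spectral norm instead, and show that they can be formed from any orthonormal basis. This is what admits both nonpolyhedral cones and Lanczos bases.

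Several other ingredients are borrowed. Progress by rescaling is in the spirit of [3, 17], and exactly centered infeasible iterates appear in [19]. We also use mirror descent [15], its combination with random directions [5], randomized Hadamard transforms [1], the block Lanczos process [9], and random diagonal preconditioning [2].

We now collect the facts needed from [6, Chapters II–V]. Write $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. For $a\in\operatorname{int}\mathcal K$, the map $P(a)$ is an automorphism of $\mathcal K$ with inverse $P(a^{-1})$, and

$$
P(a)e=a^2,\qquad (P(a)x)^{-1}=P(a^{-1})x^{-1}\quad(x\in\operatorname{int}\mathcal K). \tag{1.3}
$$

A spectral decomposition $x=\sum_i\lambda_ic_i$ yields an orthogonal Peirce decomposition $\mathcal J=\bigoplus_{i\le k}\mathcal V_{ik}$. On $\mathcal V_{ik}$, the map $L(x^p)$ is multiplication by $(\lambda_i^p+\lambda_k^p)/2$. Hence

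$$
\|L(x)\|=\|x\|_\infty,\qquad L(x)^2\preceq L(x^2). \tag{1.4}
$$

The algebra is a direct sum of simple ideals $\mathcal J_j$, of rank $r_j$ and dimension $n_j\ge r_j(r_j+1)/2$. Put $\bar r=\max_jr_j$ and $\delta_j=n_j/r_j\in[1,n]$, and let $\Omega$ multiply $\mathcal J_j$ by $\delta_j$. By [6, Proposition III.4.2],

$$
\tau(x):=\operatorname{Tr}L(x)=\operatorname{tr}(\Omega x).
$$

We work with the inner product $[x,y]=\tau(x\circ y)=\langle x,\Omega y\rangle$ and its norm $\|\cdot\|$. Adjoints refer to this inner product, and $\|(x,s)\|^2=\|x\|^2+\|s\|^2$. The maps $L(x)$ and $P(x)$ remain self-adjoint, Peirce spaces remain orthogonal, and $\mathcal K$ remains self-dual. For $x\in\mathcal J$ and $y\in\mathcal K$,

$$
\tau(e)=n,\qquad \|x\|_\infty\le\|x\|,\qquad \|y\|\le\tau(y),\qquad |[x,y]|\le\|x\|_\infty\tau(y). \tag{1.5}
$$

Our cost model is exact real arithmetic, with each $\mathcal J_j$ given in its standard coordinates. Arithmetic operations, comparisons, real powers and random integers from a range of polynomial size have unit cost. Computing the eigenvalues and a spectral function of an element of $\mathcal J_j$ is charged $O(n_jr_j)$. This is linear for a Lorentz cone and cubic in the order for a matrix cone.

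Section 2 describes the perturbed problem and the algorithm. Section 3 bounds the progress of an iteration, analyzes the last step and the factorizations, and ends with the complexity theorem.

## 2. Infeasible rescaling IPM

### 2.1. The perturbed problem

Substitute $\rho_px$ for $x$ and $\rho_d\Omega s$ for $s$. The linear equation in (1.1) then defines the affine set

$$
\mathcal A=\{(x,s):s=\tilde Mx+\tilde q\},\qquad
\tilde M=\frac{\rho_p}{\rho_d}\Omega^{-1}M,\qquad \tilde q=\frac1{\rho_d}\Omega^{-1}q,
$$

and $[x,\tilde Mx]\ge0$ for all $x$. We write $a^*=(x^*,s^*)$ for the solution in the new variables. By (1.2), $\|a^*\|\le\sqrt{2n}$.

Fix

$$
\nu=\frac1{11n\chi},\qquad \kappa=\frac{\nu}{3n^{3/2}}\le\frac1{33},\qquad \sigma_{\min}=\frac{\kappa^{3/2}}{3\sqrt n}. \tag{2.1}
$$

Let $S(x,s)=(x+\kappa s,\ s+\kappa x)$. The perturbed problem asks for a complementary pair of $\mathcal K\times\mathcal K$ in

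$$
\mathcal A_\kappa=S\mathcal A=\{(x,s):(I+\kappa\tilde M)s-(\tilde M+\kappa I)x=(1-\kappa^2)\tilde q\}.
$$

**Lemma 2.1.** *(i) If $a,a'\in\mathcal A$ and $(d_x,d_s)=Sa-Sa'$, then $[d_x,d_s]\ge\kappa\|a-a'\|^2$.*

*(ii) The perturbed problem has a solution $(x^\kappa,s^\kappa)=Sa^\kappa$ with $a^\kappa\in\mathcal A$. Both $\|a^\kappa\|$ and $\|Sa^\kappa\|$ are at most $2\sqrt n$.*

*Proof.* (i) With $a-a'=(\Delta x,\Delta s)$, we have
$[d_x,d_s]=(1+\kappa^2)[\Delta x,\Delta s]+\kappa\|a-a'\|^2$, and the first term is nonnegative.

(ii) Since $I+\tilde M$ is nonsingular, $x+s$ parametrizes $\mathcal A$. Monotonicity says that $\|\Delta x-\Delta s\|\le\|\Delta x+\Delta s\|$. The map $S$ multiplies $x+s$ by $1+\kappa$ and $x-s$ by $1-\kappa$. Thus $\mathcal A_\kappa$ is given by an equation $x-s=\mathcal C(x+s)$, where $\mathcal C$ is a strict contraction.

The map $z\mapsto|z|$ is twice the projection onto $\mathcal K$ minus the identity, so it is nonexpansive. Hence $z=\mathcal C(|z|)$ has a solution. Its positive and negative parts give $(x^\kappa,s^\kappa)$.

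Write $a^\kappa=(x,s)$. Complementarity and monotonicity give

$$
\begin{aligned}
0\ge[x^\kappa-x^*,s^\kappa-s^*]
&=[x-x^*,s-s^*]+\kappa[x-x^*,x]+\kappa[s,s-s^*]+\kappa^2[x,s]\\
&\ge\kappa\big((1-\kappa/2)\|a^\kappa\|^2-\|a^\kappa\|\,\|a^*\|\big).
\end{aligned}
$$

So $\|a^\kappa\|\le\sqrt{2n}/(1-\kappa/2)$. Both bounds follow because $\|Sa^\kappa\|\le(1+\kappa)\|a^\kappa\|$. $\square$

Our iterates are the pairs $(\sigma w,\sigma w^{-1})$ with $w\in\operatorname{int}\mathcal K$ and $\sigma>0$. Such a pair is exactly centered, with barrier parameter $\sigma^2$ and NT scaling point $w$, but it is in general infeasible. We measure its quality by

$$
\Phi(w)=[w^{-1},x^\kappa]+[w,s^\kappa]\ge0,
$$

and we maintain

$$
\Phi(w)\le4n\sigma. \tag{2.2}
$$

By Lemma 2.1, $\Phi(e)\le\sqrt{2n}\cdot2\sqrt n$. Thus (2.2) holds for $w=e$ and $\sigma=1$.

### 2.2. An iteration of our algorithm

Fix a reduction factor $\gamma\ge2$. Put

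$$
R=4\gamma n,\qquad \eta=\frac1{400\ell^4},
$$

and let $N$ be the least power of two with $N\ge R^2/(\eta n)=6400\gamma^2\ell^4n$.

An iteration first replaces $\sigma$ by $\sigma/\gamma$, so that $\Phi(w)\le R\sigma$. It then finds a new $w$ that restores (2.2).

Let $G=P(w^{1/2})$, and introduce scaled variables by $x=\sigma Gu$ and $s=\sigma G^{-1}v$. Then $[x,s]=\sigma^2[u,v]$, and $\mathcal A_\kappa$ becomes $\bar{\mathcal A}=\{(u,v):Ev-Fu=h\}$, where

$$
E=(I+\kappa\tilde M)G^{-1},\qquad F=(\tilde M+\kappa I)G,\qquad h=(1-\kappa^2)\tilde q/\sigma .
$$

By Lemma 2.1, $\bar{\mathcal A}$ is monotone: every difference $(d_u,d_v)$ of two of its points has $[d_u,d_v]\ge0$. The scaled solution $(u^\kappa,v^\kappa)\in\mathcal K\times\mathcal K$ satisfies

$$
\tau(u^\kappa)+\tau(v^\kappa)=\Phi(w)/\sigma. \tag{2.3}
$$

The map $B=E+F$ is nonsingular. Indeed, $Bg=0$ makes $(-g,g)$ a difference of points of $\bar{\mathcal A}$, which forces $g=0$. For any pair $(u,v)$, define

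$$
g(u,v)=B^{-1}(h+Fu-Ev),\qquad\text{so that}\qquad (u-g(u,v),\,v+g(u,v))\in\bar{\mathcal A}. \tag{2.4}
$$

At the current iterate $(u,v)=(e,e)$, this is the full NT step for the perturbed problem. Thus $B$ is the matrix of the NT system.

A *factorization* of $B$ is a list of at most $2n$ triples $(y_i,\alpha_i,\beta_i)$, with $\alpha_i=F^*y_i$ and $\beta_i=E^*y_i$, such that the vectors $\zeta_i=\alpha_i+\beta_i=B^*y_i$ satisfy

$$
\sum_i[\zeta_i,x]\zeta_i=x\qquad(x\in\mathcal J). \tag{2.5}
$$

Given a factorization, one coefficient of $g(u,v)$ costs $O(n)$ operations, because

$$
[\zeta_i,g(u,v)]=[y_i,h]+[\alpha_i,u]-[\beta_i,v]. \tag{2.6}
$$

The whole vector costs $O(n^2)$. Formula (2.6) also holds for linear combinations of the triples.

Large blocks will be updated less often than small ones. For integers $c\ge0$, let $\mathcal I_c$ be the sum of the ideals with $2^c\le\delta_j<2^{c+1}$, and let $x^{(c)}$ be the component of $x$ in $\mathcal I_c$. At most $1+\log_2n\le2\ell$ of these classes are nonzero. For each of them $2^c$ divides $N$, and

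$$
2^c\|x^{(c)}\|_\infty^2\le\|x\|^2. \tag{2.7}
$$

Finally, let

$$
f(\theta)=\tfrac12\tau(\theta^{2\ell})^{1/\ell},\qquad
\nabla f(\theta)=\tau(\theta^{2\ell})^{1/\ell-1}\theta^{2\ell-1},\qquad \nabla f(0)=0 .
$$

A *trial* consists of three steps.

**(T1)** Pad the factorization with zero triples to a length $m<4n$ that is a power of two. Let $H$ be the $m\times m$ Walsh–Hadamard matrix, with entries $\pm1$. Draw independent uniform signs $\pi_k$, and compute

$$
(\tilde y_i,\tilde\alpha_i,\tilde\beta_i)=\sum_kH_{ik}\pi_k\,(y_k,\alpha_k,\beta_k),\qquad \tilde\zeta_i=\tilde\alpha_i+\tilde\beta_i .
$$

**(T2)** Set $\theta_0=0$. For $t=0,\dots,N-1$, define $z_t$ class by class:

$$
z_t^{(c)}=\begin{cases}-\eta\nabla f(\theta_t^{(c)})&\text{if }2^c\text{ divides }t,\\ z_{t-1}^{(c)}&\text{otherwise.}\end{cases}
$$

Put

$$
u_t=\tfrac12\big((z_t^2+4e)^{1/2}+z_t\big)\in\operatorname{int}\mathcal K,\qquad v_t=u_t-z_t=u_t^{-1},
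$$

and write $g_t=g(u_t,v_t)$. This vector is not computed. Draw a fresh uniform index $i\in\{1,\dots,m\}$, and use (2.6) to form

$$
\hat g_t=[\tilde\zeta_i,g_t]\,\tilde\zeta_i,\qquad \theta_{t+1}=\theta_t+\hat g_t .
$$

**(T3)** Let $\bar u$ and $\bar v$ be the averages of the $u_t$ and the $v_t$. Compute $\bar g=g(\bar u,\bar v)$ and

$$
\Gamma=[\bar u-\bar g,\ \bar v+\bar g]+R\|\bar g\|_\infty,\qquad w^+=G\bar u .
$$

The trial *succeeds* if $\Gamma\le4n$.

### 2.3. The algorithm

Figure 1 states the complete method.

> **Input:** $\epsilon>0$, bounds $\rho_p,\rho_d$, and a reduction factor $\gamma\ge2$.
>
> 1. Set $w:=e$ and $\sigma:=1$.
> 2. While $\sigma>\sigma_{\min}$:
>    - set $\sigma:=\sigma/\gamma$ and factorize $B$;
>    - repeat independent trials until one succeeds;
>    - set $w:=w^+$.
> 3. Factorize $B$ for the final $w$, compute $g:=g(e,e)$, and set
>    $$(x,s):=S^{-1}\big(\sigma G(e-g),\ \sigma G^{-1}(e+g)\big).$$
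> 4. Return $\dfrac{1}{1+\nu}\big(\rho_px+\nu x^0,\ \rho_d\Omega s+\nu s^0\big)$.

*Figure 1. The infeasible rescaling algorithm.*

## 3. Analysis of the algorithm

### 3.1. Upper bound for $\Phi(w^+)$

The computable number $\Gamma$ bounds the unknown number $\Phi(w^+)$, whatever random choices were made.

**Lemma 3.1.** *If $\Phi(w)\le R\sigma$, then every trial satisfies $0\le\Phi(w^+)\le\sigma\Gamma$. In particular, a successful trial restores (2.2).*

*Proof.* The elements $a_t=P(\bar u^{-1/2})u_t$ have average $e$. By (1.3) and the scalar inequality $1/\lambda\ge2-\lambda$ for $\lambda>0$,

$$
P(\bar u^{1/2})v_t=a_t^{-1}\succeq2e-a_t .
$$

Averaging gives $P(\bar u^{1/2})\bar v\succeq e$, that is, $\bar v\succeq\bar u^{-1}$. Using (1.3) again,

$$
\Phi(w^+)/\sigma=[\bar u^{-1},u^\kappa]+[\bar u,v^\kappa]\le[\bar v,u^\kappa]+[\bar u,v^\kappa].
$$

Both $(\bar u-\bar g,\bar v+\bar g)$ and $(u^\kappa,v^\kappa)$ lie in $\bar{\mathcal A}$, and $[u^\kappa,v^\kappa]=0$. Monotonicity therefore gives

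$$
[\bar v,u^\kappa]+[\bar u,v^\kappa]\le[\bar u-\bar g,\bar v+\bar g]+[\bar g,v^\kappa-u^\kappa].
$$

By (1.5) and (2.3), the last term is at most $R\|\bar g\|_\infty$. $\square$

### 3.2. Upper bound for $\Gamma$

The next lemma is the reason for using $\tau$ in place of the trace.

**Lemma 3.2.** *With probability at least $1/2$, step (T1) gives $\|\tilde\zeta_i\|_\infty^2\le4\ell$ for all $i$. For such signs, conditionally on all choices before step $t$,*

$$
\mathbb E\,\hat g_t=g_t,\qquad \mathbb E\|\hat g_t-g_t\|_\infty^2\le9\ell\|g_t\|^2. \tag{3.1}
$$

*Proof.* By (2.5), every $x\in\mathcal J$ satisfies

$$
\Big[\sum_k\zeta_k^2,\,x\Big]=\sum_k[\zeta_k,L(x)\zeta_k]=\operatorname{Tr}L(x)=[e,x].
$$

Thus $\sum_k\zeta_k^2=e$, and (1.4) gives $\sum_kL(\zeta_k)^2\preceq I$.

We use the following form of [23, Theorem 4.1]. If $A_k$ are symmetric $n\times n$ matrices with $\sum_kA_k^2\preceq I$, and $\pi_k$ are independent uniform signs, then

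$$
\Pr\Big\{\Big\|\sum_k\pi_kA_k\Big\|\ge\lambda\Big\}\le2n\exp(-\lambda^2/2).
$$

Take $A_k=H_{ik}L(\zeta_k)$ and $\lambda^2=4\ell$. By (1.4) and a union bound over $i$, the failure probability is at most $8n^2\exp(-2\ell)\le1/2$.

Since $H^TH=mI$, we have $\frac1m\sum_i[\tilde\zeta_i,x]\tilde\zeta_i=x$. This gives $\mathbb E\hat g_t=g_t$ and $\mathbb E\|\hat g_t\|_\infty^2\le4\ell\|g_t\|^2$. Finally,

$$
\mathbb E\|\hat g_t-g_t\|_\infty^2\le2(4\ell+1)\|g_t\|^2\le9\ell\|g_t\|^2.\qquad\square
$$

**Lemma 3.3.** *For all $\theta,d\in\mathcal J$,*

$$
f(\theta)\ge\tfrac12\|\theta\|_\infty^2,\qquad
f(\theta+d)\le f(\theta)+[\nabla f(\theta),d]+3\ell\|d\|_\infty^2 .
$$

*Proof.* The first inequality holds because every $\delta_j\ge1$.

For the second, put $p=2\ell$ and $\psi(\theta)=\tau(\theta^p)$. Let $d_{ik}$ be the Peirce components of $d$ with respect to $\theta=\sum_i\lambda_ic_i$, and let

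$$
\varphi_a(\lambda,\mu)=\sum_{b=0}^{a-1}\lambda^b\mu^{a-1-b}.
$$

Then $\varphi_{a+1}=\frac{\lambda^a+\mu^a}2+\frac{\lambda+\mu}2\varphi_a$. Differentiating $\theta^{a+1}=\theta\circ\theta^a$ shows by induction that the derivative of $\theta^a$ along $d$ is $\sum_{i\le k}\varphi_a(\lambda_i,\lambda_k)d_{ik}$. In particular $\nabla\psi=p\theta^{p-1}$, which confirms the formula for $\nabla f$.

As $p$ is even, the weighted arithmetic–geometric mean inequality gives
$\varphi_{p-1}(\lambda,\mu)\le(p-1)(\lambda^{p-2}+\mu^{p-2})/2$. Hence the second derivative of $\psi$ along $d$ satisfies

$$
\psi''=p\sum_{i\le k}\varphi_{p-1}(\lambda_i,\lambda_k)\|d_{ik}\|^2
\le p(p-1)[\theta^{p-2},d^2]
\le p(p-1)\,n^{2/p}\psi^{1-2/p}\|d\|_\infty^2 .
$$

The last step uses (1.5) and Hölder's inequality.

The function $f=\frac12\psi^{2/p}$ is an increasing concave function of $\psi$. So, for $\theta\ne0$,

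$$
f''\le\tfrac1p\psi^{2/p-1}\psi''\le(p-1)n^{1/\ell}\|d\|_\infty^2\le6\ell\|d\|_\infty^2 .
$$

Since $f$ is continuously differentiable at the origin as well, integration along the segment proves the claim. $\square$

**Lemma 3.4.** *If $\Phi(w)\le R\sigma$, then a trial succeeds with probability at least $1/4$.*

*Proof.* Fix signs for which (3.1) holds. We show that $\mathbb E\Gamma\le2n$. Since $\Gamma\ge0$ by Lemma 3.1, Markov's inequality and Lemma 3.2 then prove the claim. All expectations below are finite sums.

The function $[u,v]$ is convex on the monotone affine set $\bar{\mathcal A}$. The point $(\bar u-\bar g,\bar v+\bar g)$ is the average of the points $(u_t-g_t,v_t+g_t)$, because $g$ is affine. Moreover, $[u_t,v_t]=n$ and $u_t-v_t=z_t$. Therefore

$$
\Gamma\le n+\frac1N\Big(\sum_t\big([g_t,z_t]-\|g_t\|^2\big)+R\Big\|\sum_tg_t\Big\|_\infty\Big). \tag{3.2}
$$

For an interval $I$ of steps, put $V_I=\sum_{t\in I}\mathbb E\|g_t\|^2$. Write $V$ for the sum over all steps. The errors $\xi_t=\hat g_t-g_t$ are martingale differences. Apply Lemma 3.3 to their successive partial sums in $I$. The linear terms have expectation zero, so (3.1) gives

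$$
\mathbb E\Big\|\sum_{t\in I}\xi_t\Big\|_\infty^2\le6\ell\sum_{t\in I}\mathbb E\|\xi_t\|_\infty^2\le54\ell^2V_I. \tag{3.3}
$$

Now fix a class $c$, and split the steps into consecutive intervals $I$ of length $2^c$. By (2.7) and the Cauchy–Schwarz inequality,
$\|\sum_{t\in I}g_t^{(c)}\|_\infty^2\le\sum_{t\in I}\|g_t\|^2$. Minkowski's inequality and (3.3) yield

$$
\mathbb E\Big\|\sum_{t\in I}\hat g_t^{(c)}\Big\|_\infty^2\le(\sqrt{54}\,\ell+1)^2V_I\le64\ell^2V_I. \tag{3.4}
$$

On each $I$, the vector $z_t^{(c)}$ is $-\eta$ times the gradient of $f$ at the value of $\theta^{(c)}$ at the start of $I$. Applying Lemma 3.3 to these intervals and summing, we get

$$
\sum_t[\hat g_t^{(c)},z_t^{(c)}]+\eta f(\theta_N^{(c)})\le3\ell\eta\sum_I\Big\|\sum_{t\in I}\hat g_t^{(c)}\Big\|_\infty^2 .
$$

Sum over the at most $2\ell$ classes and take expectations. We have $\sum_cf(\theta_N^{(c)})\ge\frac12\|\theta_N\|_\infty^2$, and $z_t$ is determined before the index of step $t$ is drawn. Thus (3.1) and (3.4) give

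$$
\mathbb E\Big(\sum_t[g_t,z_t]+\frac\eta2\|\theta_N\|_\infty^2\Big)\le384\,\ell^4\eta V .
$$

Since $\sum_tg_t=\theta_N-\sum_t\xi_t$, another use of (3.3) gives

$$
\mathbb E\Big(\sum_t[g_t,z_t]+\frac\eta4\Big\|\sum_tg_t\Big\|_\infty^2\Big)\le(384\ell^4+27\ell^2)\eta V\le V. \tag{3.5}
$$

Finally, use $R\lambda\le R^2/\eta+\eta\lambda^2/4$ in (3.2), with $\lambda=\|\sum_tg_t\|_\infty$. By (3.5),

$$
\mathbb E\Gamma\le n+\frac{R^2}{\eta N}\le2n.\qquad\square
$$

### 3.3. Values for $\kappa$ and $\sigma_{\min}$

With the values in (2.1), a single full NT step finishes the computation.

**Lemma 3.5.** *If (2.2) holds and $\sigma\le\sigma_{\min}$, then steps 3 and 4 of Figure 1 return an $\epsilon$-solution of (1.1).*

*Proof.* By (1.5) and (2.3), $\|u^\kappa+v^\kappa\|\le4n$. Also $[e,u^\kappa+v^\kappa]\ge0$. Hence

$$
[e-g-u^\kappa,\ e+g-v^\kappa]\le\tfrac14\|2e-u^\kappa-v^\kappa\|^2\le\tfrac14(4n+16n^2)\le5n^2 .
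$$

The pair $a=(x,s)$ of step 3 lies in $\mathcal A$. Lemma 2.1(i) gives $\kappa\|a-a^\kappa\|^2\le5n^2\sigma^2\le n\kappa^3$. Since $\|Sa^\kappa-a^\kappa\|=\kappa\|a^\kappa\|\le2\kappa\sqrt n$, we obtain

$$
\|(x,s)-(x^\kappa,s^\kappa)\|\le3\kappa\sqrt n=\nu/n. \tag{3.6}
$$

Put $x'=x+\nu e$ and $s'=s+\nu\Omega^{-1}e$. By (1.5), (3.6) and $\Omega^{-1}e\succeq e/n$, both belong to $\mathcal K$. The distance from $(x',s')$ to $(x^\kappa,s^\kappa)$ is at most $\nu/n+\nu\sqrt{2n}\le3\nu\sqrt n$. Therefore

$$
[x',s']\le2\sqrt n\cdot3\nu\sqrt n+\tfrac92\nu^2n\le11\nu n=1/\chi .
$$

The output equals $(\rho_px',\rho_d\Omega s')/(1+\nu)$. It lies in $\mathcal K\times\mathcal K$, and its gap is at most $\rho_p\rho_d/\chi\le\epsilon$. Because $a\in\mathcal A$, its residual is $\nu r_q^0/(1+\nu)$, whose Frobenius norm is at most $\epsilon$. $\square$

### 3.4. Cost of a factorization

Fix $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. Fix $\omega'\ge3$ such that products with dimensions $k,k,k^2$, in any order, cost $O(k^{\omega'})$. By [14], $\omega'=3.252$ is admissible.

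**Lemma 3.6.** *A factorization of $B$ can be computed*

*(a) in $O(n\mathcal T+\bar rn^2)$ expected operations, without fast matrix multiplication;*

*(b) in $O(n\mathcal T+n^{(\omega'+1)/2})$ expected operations;*

*(c) in $O(n^\omega)$ operations, if the matrix $M$ is given.*

*Proof.* Rescale the standard coordinates so that they are orthonormal for $[\cdot,\cdot]$. A product with $\tilde M$ or $\tilde M^*$ costs $O(\mathcal T)$. On a real, complex or quaternionic matrix block, $P(a)x=axa$. On the other simple ideals, applying $P(a)$ costs $O(n_j)$.

For (c), one application of $G^{\pm1}$ costs $O(n^{\omega/2})$. We can therefore form $E$ and $F$, invert $B$, and take the columns of $(B^*)^{-1}$ as the $y_i$, all in $O(n^\omega)$ operations. Two more matrix products give the $\alpha_i$ and $\beta_i$.

For (a) and (b), choose a block size $b\le n$. Put $k=\lceil n/b\rceil$, $n'=kb\le2n$ and $A=BB^*\oplus I_{n'-n}\succ0$. Draw the diagonal of a diagonal matrix $D$ and the entries of $X_1\in\mathbb R^{n'\times b}$ independently and uniformly from $\{1,\dots,2n'^2\}$. With $Y_0=0$, run the block Lanczos recurrence

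$$
C_i^TC_i=X_i^TAX_i,\qquad Y_i=X_iC_i^{-1},\qquad
X_{i+1}=\big(I-Y_iY_i^TA-Y_{i-1}Y_{i-1}^TA\big)DAY_i
$$

for $i=1,\dots,k$, where $C_i$ is the Cholesky factor. Restart if some $X_i^TAX_i$ with $i\le k$ is singular.

*Correctness.* The map $DA$ is self-adjoint for the inner product defined by $A$. The columns of $DAY_j$ lie in the span of $Y_{j-1},Y_j,Y_{j+1}$. Induction therefore shows that $X_{i+1}$ is $A$-orthogonal to $Y_1,\dots,Y_i$. A completed run gives a square matrix $Y=(Y_1,\dots,Y_k)$ with $Y^TAY=I$, and hence $YY^T=A^{-1}$. Truncate its columns to their first $n$ entries and call them $y_i$. Then $\sum_iy_iy_i^T=(BB^*)^{-1}$, which is equivalent to (2.5).

*Restarts.* A run is completed if the matrix

$$
\big(X_1,\ DAX_1,\ \dots,\ (DA)^{k-1}X_1\big)
$$

is nonsingular. Its determinant is a polynomial of degree at most $n'^2$ in the random entries. We claim that this polynomial is not zero.

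First, some positive diagonal $D$ gives $DA$ distinct eigenvalues. Suppose this has been arranged for the leading $i\times i$ blocks; their product has positive eigenvalues. Taking the next diagonal entry of $D$ to be zero adds the eigenvalue $0$. A small positive value then keeps all $i+1$ eigenvalues distinct.

For such a $D$, the matrix $DA$ has a cyclic vector $y$. Taking $(DA)^{jk}y$, $0\le j<b$, as the columns of $X_1$ proves the claim. A nonzero polynomial of degree at most $n'^2$ vanishes with probability at most $1/2$ on our grid [21]. So at most two runs are needed in expectation.

*Cost.* A step applies $\tilde M$, $\tilde M^*$ and $G^{\pm1}$ to $O(b)$ vectors. It also performs $O(1)$ products with dimensions $n',b,b$, and $O(b^3)$ other operations. Computing all $\alpha_i$ and $\beta_i$ costs no more than a run.

For $b=1$, a step costs $O(\mathcal T+\bar rn)$, which proves (a).

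For $b=\lceil\sqrt n\rceil$ we have $r_j\le2b$. Applying $G^{\pm1}$ to $b$ elements of a matrix block therefore costs $O(b\,r_j^{\omega'-1})$. Since $\sum_jr_j^2\le2n$ and $\omega'\ge3$, a step costs $O(b\mathcal T+n^{\omega'/2})$. There are $O(\sqrt n)$ steps, which proves (b). $\square$

### 3.5. Complexity

We first count the operations of a trial. Step (T1) costs $O(n^2\ell)$ by the fast Hadamard transform, and step (T3) costs $O(n^2)$ once the averages are known.

In (T2), the components of $z_t,u_t,v_t$ in $\mathcal I_c$ change only once in $2^c$ steps. The ideals in this class have $r_j<2\delta_j<2^{c+2}$, so each change costs $O(2^c\dim\mathcal I_c)$. The spectral computations thus cost $O(n)$ per step on average. So do (2.6) and the updates of the sums. A trial therefore costs

$$
O(nN)=O(\gamma^2n^2\ell^4) \tag{3.7}
$$

operations, for every symmetric cone. We can now state the main result.

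**Theorem 3.7.** *Let $M$ be monotone, and suppose that (1.1) has a solution with $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$. For every $\gamma\ge2$, the algorithm stops with probability one after at most*

$$
\Big\lceil\frac{5\Lambda}{\ln\gamma}\Big\rceil
$$

*iterations, and its output is an $\epsilon$-solution of (1.1). In the exact arithmetic model of Section 1, each iteration and the final step use one factorization and $O(\gamma^2n^2\ell^4)$ further expected operations. For suitable $\gamma$, the expected total number of operations is*

*(a) $O\big((n\mathcal T+\bar rn^2+n^2\ell^4)\Lambda\big)$, without fast matrix multiplication;*

*(b) $O\big((n\mathcal T+n^{(\omega'+1)/2}+n^2\ell^4)\Lambda\big)$, and in particular $O\big((n\mathcal T+n^{2.126})\Lambda\big)$;*

*(c) $O(n^\omega\Lambda/\ell)$, with $O(\Lambda/\ell)$ iterations, if the matrix $M$ is given.*

*Proof.* Inequality (2.2) holds initially and is preserved by Lemma 3.1. By Lemma 3.4, an iteration needs at most four trials in expectation, each with the cost (3.7). By (2.1),

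$$
1/\sigma_{\min}=3\sqrt n\,(33n^{5/2}\chi)^{3/2}\le(4n\chi)^5 .
$$

This gives the iteration bound, and Lemma 3.5 gives correctness.

For (a) and (b), take $\gamma=2$ and use Lemma 3.6. For (c), take $\gamma=2n^{(\omega-2)/3}$. Then (3.7) is $O(n^\omega)$, and $\ln\gamma$ is at least a constant multiple of $\ell$. $\square$

**Remark 3.8.** When $\bar r$ is bounded, part (a) is within logarithmic factors of the cost $O(n\mathcal T)$ of conjugate gradients on a single linear system. The recent bound $\omega'<25/8$ quoted in [22, Section 1.1] lowers the exponent $2.126$ in (b) to $33/16$. When $\chi\le n^{O(1)}$, part (c) uses a constant number of NT systems, compared with $O(r\log n)$ in [13].

**Remark 3.9.** An iteration here does more than one Newton step, so the operation counts are the proper basis for comparison with earlier methods. The algorithm stores $O(n^2)$ numbers. Parts (a) and (b) rely on exact orthogonality in the Lanczos recurrence, and we make no claim about bit complexity or floating-point stability. Special structure, such as a small number of constraints or a fast solver for the NT system, can make other methods faster.

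## References

[1] N. Ailon and B. Chazelle, The fast Johnson–Lindenstrauss transform and approximate nearest neighbors, *SIAM J. Comput.* **39** (2009), 302–322.

[2] L. Chen, W. Eberly, E. Kaltofen, B. D. Saunders, W. J. Turner and G. Villard, Efficient matrix preconditioners for black box linear algebra, *Linear Algebra Appl.* **343–344** (2002), 119–146.

[3] S. Chubanov, A polynomial projection algorithm for linear feasibility problems, *Math. Program.* **153** (2015), 687–713.

[4] M. B. Cohen, Y. T. Lee and Z. Song, Solving linear programs in the current matrix multiplication time, *J. ACM* **68** (2021), Article 3.

[5] P. Dvurechensky, E. Gorbunov and A. Gasnikov, An accelerated directional derivative method for smooth stochastic convex optimization, *European J. Oper. Res.* **290** (2021), 601–621.

[6] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Clarendon Press, Oxford, 1994.

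[7] L. Faybusovich, Euclidean Jordan algebras and interior-point algorithms, *Positivity* **1** (1997), 331–357.

[8] M. Ghadiri, R. Peng and S. S. Vempala, Faster $p$-norm regression using sparsity, arXiv:2109.11537, 2021.

[9] G. H. Golub and R. Underwood, The block Lanczos method for computing eigenvalues, in *Mathematical Software III*, Academic Press, 1977, 361–377.

[10] B. Huang, S. Jiang, Z. Song, R. Tao and R. Zhang, Solving SDP faster: a robust IPM framework and efficient implementation, *Proc. FOCS*, 2022.

[11] S. Jiang, R. Kyng and G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403, 2026.

[12] J. A. Kelner, Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations, arXiv:2609.38101, 2026.

[13] B. Kheirfam and N. Mahdavi-Amiri, An improved infeasible interior-point method for symmetric cone linear complementarity problem, *Bull. Iranian Math. Soc.* **42** (2016), no. 7, 55–66.

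[14] F. Le Gall and F. Urrutia, Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor, *Proc. SODA*, 2018, 1029–1046.

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, github.com/openai/math, 2026.

[17] J. Peña and N. Soheili, Solving conic systems via projection and rescaling, *Math. Program.* **166** (2017), 87–111.

[18] R. Peng and S. Vempala, Solving sparse linear systems faster than matrix multiplication, arXiv:2007.10254, 2020.

[19] F. Permenter, A geodesic interior-point method for linear optimization over symmetric cones, *SIAM J. Optim.* **33** (2023), 1006–1034.

[20] C. Roos, An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization, *SIAM J. Optim.* **25** (2015), 102–114.

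[21] J. T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, *J. ACM* **27** (1980), 701–717.

[22] Z. Song and R. Zhang, Semidefinite programming faster than $n^{3.5}$, arXiv:2612.33657, 2026.

[23] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* **12** (2012), 389–434.

[24] A. Yoshise, Homogeneous algorithms for monotone complementarity problems over symmetric cones, *Pac. J. Optim.* **5** (2009), 313–337.
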